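# The breakdown depth of sequential residualization for the average causal effect of many continuous interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kitazawa (2022) estimates the effect of a joint intervention in $n$ continuous variables by regressing the variables on one another's residuals with an arbitrary supervised learner. We find the exact limit of this method on a family of models where its population formula is correct. In these models, each variable depends on the preceding residual $V\sim\mathcal N(0,1)$ through a smooth link $a$.

The limit is governed by $\theta=E|a'(V)|$. If $\theta<1$, polynomially many observations suffice. If $\theta>1$, regression errors of size $\zeta$ destroy the estimate after $(1+o(1))\log(1/\zeta)/\log\theta$ treatments, even when every regression but the first is exact. Every rate-optimal learner then needs exponentially many observations. This includes models in which joint least squares needs only polynomially many. We also compute the error exponent at every depth before the breakdown, and show that it passes through infinitely many phases.

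## 1 Introduction

Once a causal effect has been identified [Pearl 2009], it remains to estimate it. A standard approach removes the covariates from the treatment and the outcome, and then regresses one residual on the other [Robinson 1988; Chernozhukov et al. 2018]. [Kitazawa 2022] extends this to $n$ continuous treatments by a nonlinear Gram–Schmidt procedure. After the covariates are removed, every regression has a single regressor, and any learner may be used.

The proof in that paper treats a zero conditional mean as independence, so its formula needs further assumptions. In the paper's own simulation, the formula misses the effect by $(z-\frac12)(x-\sin z)$, which vanishes at the plotted value $z=\frac12$. The natural repair is to assume that the residuals are independent. We grant this assumption and ask how many treatments the method can then handle.

Earlier work on regression with estimated regressors mostly fixes the number of stages. [Mammen, Rothe and Schienle 2012] treat two stages. [Nagler and Czado 2016] show that the closely related stepwise estimator for vine copulas has a rate that does not depend on the fixed dimension. For growing dimension, [Gauss and Nagler 2025] give sufficient conditions for consistency of parametric stepwise estimators.

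Our models are nonlinear moving averages. When their link is *known*, local stability of residual reconstruction is decided by the sign of $E\log|a'(V)|$ [Chan and Tong 2010]. It is also classical that stable random recursions have rare large excursions with power-law frequency [Kesten 1973; Goldie 1991; Pikovsky 1992].

This paper shows that *refitting* the link at every step changes the threshold from $E\log|a'(V)|=0$ to $\log E|a'(V)|=0$. The rare observations with large residual errors bias the next regression, and that bias is passed to all other observations. We determine the resulting error exponent, the depth at which the method fails, and the exponential growth rate of the sample size it needs. To our knowledge, no such sharp threshold was known for stepwise nonparametric estimation.

Section 2 fixes notation. Section 3 gives the models, the main theorem and its statistical consequences. Section 4 works out an example, and Section 5 concludes. The proofs are in the appendix.

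## 2 Notation and Definitions

The covariates are $\mathbf Z$, the treatments are $X_1,\dots,X_n$, and the outcome is $Y=X_{n+1}$. We write $V$ for a standard normal variable, $\varphi$ for its density, and $\|\cdot\|$ for the $L^2$ norm. Positive constants $c,C$ may change between occurrences. They depend only on the link and on the fixed parameters $B,\beta,d$ introduced below.

**Definition 1 (run).** A *run* is a collection of fitted functions $\hat m_j$ and $\hat g_{ji}$, with $1\le j\le n+1$ and $1\le i<j$. It defines
$$
\widetilde X_j^{(1)}=X_j-\hat m_j(\mathbf Z),\qquad W_i=\widetilde X_i^{(i)},\qquad \widetilde X_j^{(i+1)}=\widetilde X_j^{(i)}-\hat g_{ji}(W_i).
$$
The run is *$\zeta$-accurate* if, for all indices,
$$
\|\hat m_j(\mathbf Z)-E[X_j\mid\mathbf Z]\|\le\zeta,\qquad \|\hat g_{ji}(W_i)-E[\widetilde X_j^{(i)}\mid W_i]\|\le\zeta .
$$

Here the fitted functions are held fixed, and expectations refer to a fresh observation. A run is the output of Algorithm 1 of [Kitazawa 2022]. Accuracy means that the learner solved each regression problem it was given to within $\zeta$.

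Let $\mu_k=E[X_{k+1}\mid do(X_1,\dots,X_k),\mathbf Z]$. Algorithm 2 of that paper estimates it by
$$
\hat\mu_k=\hat m_{k+1}(\mathbf Z)+\sum_{i\le k}\hat g_{k+1,i}(W_i).
$$
We put $R_k=\|\hat\mu_k-\mu_k\|^2$ for $0\le k\le n$. Thus $R_n$ is the squared error for the causal effect on $Y$. It is averaged over the observational law, so no extrapolation is demanded.

**Definition 2 (spread).** A random variable $U$ has *spread $(\eta,\pi)$* if $P(|U-U'|\ge\eta)\ge\pi$ for an independent copy $U'$.

## 3 Main Theorem

### 3.1 Models in which the method is exact

Suppose that exact regressions produce residuals $V_j$ that are independent of one another and of $\mathbf Z$. Then
$$
X_j=m_j(\mathbf Z)+\sum_{i<j}a_{ji}(V_i)+V_j ,
$$
with $V_j$ and $a_{ji}(V_i)$ centered. Conversely, in every such model exact regressions recover the $V_j$. We study the simplest deep models of this form.

**Definition 3 (chain).** A *link* is a function $a\in C^3(\mathbb R)$ such that:

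1. $Ea(V)=0$, and $|a|,|a'|,|a''|,|a'''|\le B$ for some $B\ge1$;
2. $a$ attains its maximum at exactly one point $w_0$, and $a''(w_0)<0$.

The *chain* with link $a$ is
$$
X_1=m_1(\mathbf Z)+V_1,\qquad X_j=m_j(\mathbf Z)+a(V_{j-1})+V_j\quad(j\ge2).
$$
The $m_j(\mathbf Z)$ are square integrable. The $V_j$ are independent standard normal variables, independent of $\mathbf Z$.

Define $v_1=x_1-m_1(\mathbf z)$ and $v_j=x_j-m_j(\mathbf z)-a(v_{j-1})$. Substituting these functions for $V_{j-1}$ makes the chain a structural causal model without hidden confounding. Its causal effect is $\mu_n=m_{n+1}(\mathbf z)+a(v_n)$, and a $0$-accurate run has $R_n=0$.

### 3.2 Main theorem

Put $\Lambda(0)=0$ and
$$
\theta=E|a'(V)|,\qquad \Lambda(s)=\log\max\{1,E|a'(V)|^s\},\qquad \kappa=\max\{s\in[0,2]:\Lambda(s)=0\}.
$$
The function $\Lambda$ is continuous, convex and nondecreasing on $[0,2]$. For $u,t\ge0$ define
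$$
F_u(y)=\max_{0\le s\le2}\{sy-u\Lambda(s)\},
$$
$$
G_p(t)=\min_{\substack{u_1+\dots+u_p=t\\ u_i\ge0}}F_{u_p}\circ\dots\circ F_{u_1}(1),\qquad G(t)=\inf_{p\ge1}G_p(t).
$$

**Theorem 1.** Consider a chain with link $a$.

1. If $\theta<1$, then $\kappa>1$, and every $\zeta$-accurate run with $\zeta\le1$ satisfies $R_n\le Cn^C\zeta^\kappa$.

Next take any sequence of $\zeta$-accurate runs, along which the $m_j$ may vary, such that
$$
\zeta\to0,\qquad \frac{n}{\log(1/\zeta)}\to t\in(0,\infty],\qquad n=\zeta^{-o(1)}.
$$
Suppose that the first error $m_1(\mathbf Z)-\hat m_1(\mathbf Z)$ has spread $(\zeta^{1+o(1)},\zeta^{o(1)})$.

2. If $t<\infty$, then
$$\max_{0\le k\le n}R_k=\zeta^{G(t)+o(1)}.$$
The upper bound does not need the spread assumption.

3. If $\theta>1$ and $t>1/\log\theta$, then $\liminf R_n\ge c$.

The lower bounds hold for every such run, so the errors need not be chosen adversarially. The next statement describes $G$ and shows that the depth in part 3 is sharp.

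**Proposition 2.** If $\theta\le1$, then $G=G_1$, and $G(t)\downarrow\kappa$ as $t\to\infty$.

If $\theta>1$, then $G(t)\ge1-t\log\theta$, and $G(t)=0$ exactly when $t\ge1/\log\theta$. Moreover, put
$$
q=1-\frac{\Lambda(1)}{\Lambda'(1)}\in(0,1),\qquad t_p=\frac{1-q^p}{\log\theta}.
$$
Then $G(t_p)=G_p(t_p)=q^p$, and $G_{p'}(t_p)>q^p$ for every $p'\ne p$.

So for $\theta>1$, each of the infinitely many functions $G_p$ determines the error at some depth. The instability is present even without sampling error in the later regressions.

**Corollary 1.** Let $\theta>1$. Suppose that the first error is a fixed nonconstant variable in $L^2$, however small, and that all other regressions are exact. Then $\liminf_{n\to\infty}R_n\ge c$.

For sample sizes, let $\mathbf Z$ be uniform on $[0,1]^d$. Let the $m_j$ range over the Hölder ball $\mathcal H$ of smoothness $\beta>0$ and radius $B$, and put $\gamma=\beta/(2\beta+d)$.

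An *implementation* turns $N$ independent observations into a run. As in the original algorithm, it computes $\hat m_1$ from the observations of $(\mathbf Z,X_1)$ alone. It is *rate-optimal* if the run is $N^{-\gamma+o(1)}$-accurate with probability tending to one, uniformly over the $m_j\in\mathcal H$.

**Corollary 2.** Let $n=N^{o(1)}$ and $n/\log N\to u\in(0,\infty]$. Every rate-optimal implementation has the following properties.

1. If $\theta<1$, or if $\theta>1$ and $u<\gamma/\log\theta$, then $R_n\to0$ in probability, uniformly over the $m_j$.
2. If $\theta>1$ and $u>\gamma/\log\theta$, then $\liminf_N\sup_{m_j\in\mathcal H}ER_n>0$.

For $\theta>1$, the sample size at which the method starts to work is therefore
$$
N=\theta^{(2+d/\beta+o(1))\,n},
$$
whichever rate-optimal learner is used.

### 3.3 Algorithms

Two procedures put Corollary 2 in context. The first shows that rate-optimal implementations exist. The second shows that the exponential cost can belong to the method rather than to the problem.

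**Proposition 3.**

1. Suppose that every derivative of $a$ is bounded and $n=N^{o(1)}$. Then clipped piecewise polynomial least squares, with sample splitting, is a rate-optimal implementation.
2. Fix $s\in(0,1]$. Consider all chains with $m_j\in\mathcal H$ and with unknown links $a_j$, which may differ between steps and satisfy $E|a_j'(V)|^s\le1$. Joint least squares over a finite net has $E\|\hat\mu-\mu_n\|^2\le Cn^CN^{-c}$ uniformly on this class. Here the constants depend only on $s,B,\beta,d$.

If $E\log|a'(V)|<0$, then $E|a'(V)|^s<1$ for small $s$, because $(|a'|^s-1)/s\downarrow\log|a'|$ as $s\downarrow0$. Hence the two sample complexities are exponentially far apart whenever
$$
E\log|a'(V)|<0<\log E|a'(V)|.
$$

## 4 Example and Discussion

Take $a(v)=\alpha(e^{-v^2/2}-2^{-1/2})$ with $\alpha>0$. Since $a$ is even, the treatments are uncorrelated given $\mathbf Z$, so collinearity plays no role. Direct integration gives
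$$
E|a'(V)|^s=\frac{\alpha^s\,2^{s/2}\,\Gamma(\frac{s+1}2)}{\sqrt\pi\,(1+s)^{(1+s)/2}} .
$$
Thus $\theta=\alpha/\sqrt{2\pi}$ and $E\log|a'(V)|=\log\alpha-\frac12(1+\gamma_E+\log2)$, where $\gamma_E$ is Euler's constant.

| Amplitude | Squared error of sequential residualization | Sample size for joint least squares |
|---|---|---|
| $\alpha\le3^{3/4}\approx2.28$ | at most $Cn^C\zeta^2$ | polynomial in $n$ |
| $3^{3/4}<\alpha<\sqrt{2\pi}\approx2.51$ | at most $Cn^C\zeta^\kappa$, with sharp $\kappa\in(1,2)$ | polynomial in $n$ |
| $\sqrt{2\pi}<\alpha<\sqrt{2e^{1+\gamma_E}}\approx3.11$ | of order one beyond the breakdown depth | polynomial in $n$ |

For $\alpha=3$, the exponent $G$ is approximately $0.42$, $0.18$ and $0.07$ at $t\approx3.23$, $4.58$ and $5.15$. It reaches zero at $t\approx5.57$.

The proof makes the following picture precise. An error of size $\zeta^y$ in typical observations produces a mean squared error of about $\zeta^{F_u(y)}$ within $u\log(1/\zeta)$ steps. The next regression is then biased by an amount proportional to that *mean squared* error. This bias becomes a new error in typical observations, and $G_p$ describes $p$ such rounds.

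The bias is of second order, so a first-order expansion at fixed $n$ misses it. But over many steps an error $\eta$ produces a mean squared error of about $\eta^\kappa$. This exceeds $\eta$ exactly when $\kappa<1$, that is, when $\theta>1$.

## 5 Conclusion

Assuming independent residuals repairs the population formula of [Kitazawa 2022]. On any class containing the chains of one link with $\theta>1$, however, no rate-optimal learner can extend the method beyond logarithmically many treatments. On those chains we found the exact depth and the error exponent before it.

Our matching upper bounds are for Gaussian chains only. The case $\theta=1$ with $n\gg\log(1/\zeta)$ remains open. We make no claim that the joint estimator is computationally efficient.

## A Proof of Theorem

Three published results are used, only for Proposition 3. The first two concern estimation of a regression function $g$ from $N$ independent observations.

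**(F1)** [Györfi et al. 2002, Theorem 11.3]. Suppose that $|g|$ and the conditional standard deviation of the response are at most $K$. Least squares over a linear space $\mathcal S$, truncated at $\pm K$, has expected squared error at most
$$CK^2\dim(\mathcal S)(1+\log N)/N+8\inf_{f\in\mathcal S}\|f-g\|^2.$$

**(F2)** [Schmidt-Hieber 2020, Lemma 4]. Suppose that the noise is standard normal and independent of the inputs. Let $g$ and the members of a finite class $\mathcal S$ be bounded by $2B$. Least squares over $\mathcal S$ has expected squared error at most
$$C\min_{f\in\mathcal S}\|f-g\|^2+C(1+\log|\mathcal S|)/N.$$

**(F3)** [van der Vaart and Wellner 1996, Theorem 2.7.1]. The ball $\mathcal H$ has uniform $\eta$-nets of log-cardinality at most $C\eta^{-d/\beta}$.

Write $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$ and $\mathcal F_j=\sigma(\mathbf Z,V_1,\dots,V_j)$. The residual error $e_j=W_j-V_j$ is $\mathcal F_{j-1}$-measurable, and $R_k=\|e_{k+1}\|^2$. For $i<j$ we have
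$$
\widetilde X_j^{(i)}=V_j+a(V_{j-1})+r_{ji},\qquad r_{ji}\text{ being }\mathcal F_{i-1}\text{-measurable}. \tag{1}
$$
For the analysis, we continue the chain beyond $n+1$, using $m_j=0$ and exact regressions for the new variables.

We also use the elementary fact that
$$
|U|\le K\text{ and }\operatorname{Var}U\ge v\quad\Longrightarrow\quad U\text{ has spread }\big(\sqrt v,\ v/(4K^2)\big). \tag{2}
$$
It follows from $2v\le E(U-U')^2\le v+4K^2P(|U-U'|\ge\sqrt v)$.

### A.1 Lemmas

**Lemma 1.** Put $\Delta_h(v)=a(v)-a(v+h)$. For $|h|\le4B$, each of
$$
\Delta_h(w_0),\qquad \operatorname{Var}\Delta_h(V),\qquad J(h)=\int\Delta_h(v)^2\min\{\varphi(v),\varphi(v+h)\}\,dv
$$
is at least $ch^2$. Also $J(h)>0$ for every $h\ne0$.

*Proof.* For $h\ne0$ we have $\Delta_h(w_0)>0>\Delta_h(w_0-h)$, so all three quantities are positive. They are continuous in $h$. Divided by $h^2$, they tend as $h\to0$ to the positive limits $-a''(w_0)/2$, $\operatorname{Var}a'(V)$ and $Ea'(V)^2$. Compactness finishes the proof. ∎

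For $e$ independent of $V$, define the error left by one exact regression:
$$
Te=a(V)-E[a(V)\mid V+e].
$$
We write $T_j$ when $V=V_j$. Part (c) of the next lemma is the step that turns a mean squared error into an error in typical observations.

**Lemma 2.** Let $e$ be centered and independent of $V$, with $|e|\le2B$ and $\epsilon=Ee^2$.

(a) $\|Te-\Delta_e(V)\|\le C\epsilon$.

(b) $c\epsilon\le\|Te\|^2\le B^2\epsilon$.

(c) At least one of $e$ and $Te$ has spread $(c\epsilon,c)$.

*Proof.* Put $K(w,h)=\exp(wh-h^2/2)$. By Bayes' formula, $Te=\Delta_e(V)+b(V+e)$, where $b=b_1/b_0$ and
$$
b_1(w)=E[(a(w)-a(w-e))K(w,e)],\qquad b_0(w)=EK(w,e).
$$

(a) Taylor expansion in $e$ gives $|b_1(w)|\le C\epsilon\exp(C|w|)$, since $Ee=0$. Jensen's inequality gives $b_0\ge\exp(-2B^2)$. Integrate against the law of $V+e$.

(b) For the upper bound, use $a(V+e)$ as a predictor of $a(V)$. For the lower bound, write
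$$
\|Te\|^2=E\int(a(w-e)-g(w))^2\varphi(w-e)\,dw,
$$
where $g$ is the regression function. Average this with the same expression for an independent copy $e'$. Bounding both densities below by their minimum gives
$$
\|Te\|^2\ge\tfrac14EJ(e-e'). \tag{3}
$$
Now apply Lemma 1. Inequality (3) needs neither boundedness nor centering.

(c) Assume $\epsilon>0$. Adding a constant to $e$ changes neither $Te$ nor the spread of $e$. Shift $e$ to have median zero, so that $|e|\le4B$, and put $\omega=Ee^2+|Ee|$. The mean and a median differ by at most $\sqrt\epsilon$, so
$$\epsilon\le\omega\le2\epsilon+\sqrt\epsilon.$$
If $\omega$ exceeds a small constant, then $\epsilon\ge c$ and (2) applies. We may therefore assume that $\omega$ is small.

On any fixed compact interval, Taylor expansion gives
$$
b_1=a'\,Ee+O(Ee^2),\qquad b_1'=O(\omega),\qquad b_0=1+O(\omega). \tag{4}
$$
We claim that the values of $b_1$ at two points of a fixed finite set differ by at least $c\omega$.

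Fix $w_*$ with $a'(w_*)\ne0$. If $|Ee|\ge K_0Ee^2$ for a sufficiently large constant $K_0$, then $w_*$ and $w_0$ work, by (4).

Suppose instead that $|Ee|<K_0Ee^2$. Lemma 1 gives $b_1(w_0)\ge c_0Ee^2$. For $\delta>0$, let $w_1$ minimize $a(w)+\delta w^2$, so that $\delta w_1^2\le2B$. With $y=w_1h-h^2/2$, minimality gives
$$
(a(w_1)-a(w_1-h))K(w_1,h)\le-2\delta y\exp(y)\le-2\delta y .
$$
Consequently,
$$
b_1(w_1)\le(\delta+2K_0\sqrt{2B\delta})\,Ee^2\le\tfrac12c_0Ee^2
$$
for a small fixed $\delta$. This proves the claim.

By (4), there are now intervals $I,I'$ of fixed length, inside a fixed compact set, such that $|b(w)-b(w')|\ge c_1\omega$ for $w\in I$ and $w'\in I'$. Put $\eta=c_1\omega/(4B)$.

If $P(|e|>\eta)>\frac12$, then $e$ has spread $(\eta,\frac18)$, because its median is zero. Otherwise the events $\{|e|\le\eta,\ V+e\in I\}$ and $\{|e|\le\eta,\ V+e\in I'\}$ each have probability at least $c$. The values of $Te$ on them differ by at least $c_1\omega-2B\eta=c_1\omega/2$. ∎

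Define $\bar e_1=0$, $\bar e_{j+1}=T_je_j$ and $\epsilon_j=\|\bar e_j\|^2$. Each $\bar e_j$ is centered and bounded by $2B$.

**Lemma 3.** A $\zeta$-accurate run satisfies, for all $j$ and with $\xi=Cn\zeta$,
$$
\|e_j-\bar e_j\|\le\xi,\qquad \|\bar e_{j+1}-T_j\bar e_j\|\le\xi. \tag{5}
$$
If (5) holds at $j$ and $j+1$, and $\epsilon_j\ge C\xi$, then $e_j$ or $e_{j+1}$ has spread $(c\epsilon_j,c)$.

*Proof.* In (1), $\|r_{j1}\|\le\zeta$. For $i<j-1$, the variable $V_j+a(V_{j-1})$ is centered and independent of $W_i$. Hence $r_{j,i+1}$ is within $\zeta$ of $r_{ji}-E[r_{ji}\mid W_i]$, whose norm is at most $\|r_{ji}\|$. At $i=j-1$ the same calculation applies, with the extra term $\bar e_j$. Thus $\|e_j-\bar e_j\|\le j\zeta$ for $j\le n+1$. The difference is zero for larger $j$.

For the second bound in (5), it suffices to prove
$$\|Te-T\bar e\|\le C\|e-\bar e\|$$
whenever $(e,\bar e)$ is independent of $V$ and $|\bar e|\le2B$. Put $W=V+e$, $\bar W=V+\bar e$ and $\bar g(w)=E[a(V)\mid\bar W=w]$. Differentiating Bayes' formula gives
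$$
\bar g'(w)=E[a'(V)\mid\bar W=w]+\operatorname{Cov}(a(V),\bar e\mid\bar W=w),
$$
so $|\bar g'|\le C$. Now decompose
$$
Te-T\bar e=\{\bar g(\bar W)-\bar g(W)\}+\{\bar g(W)-E[a(W-\bar e)\mid W]\}+E[a(W-\bar e)-a(V)\mid W].
$$
The first and third terms have norm at most $C\|e-\bar e\|$.

Let $P$ and $\bar P$ be the laws of $(\bar e,W)$ and $(\bar e,\bar W)$. Conditioning on $(e,\bar e)$ gives $H^2(P,\bar P)\le\|e-\bar e\|^2/4$. At $W=w$, the middle term is at most $2B\,H(P(\cdot\mid w),\bar P(\cdot\mid w))$ in absolute value. The triangle inequality, applied through $\bar P$, gives
$$
\Big(\int H^2(P(\cdot\mid w),\bar P(\cdot\mid w))\,dP_W(w)\Big)^{1/2}\le H(P,\bar P)+H(P_W,P_{\bar W})\le2H(P,\bar P).
$$
This proves (5).

For the last assertion, apply Lemma 2(c) to $\bar e_j$. By Chebyshev's inequality, a perturbation of norm at most $2\xi$ turns spread $(\eta,\pi)$ into spread $(\eta/2,\ \pi-128\xi^2/\eta^2)$. ∎

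**Lemma 4.** Let $|a_j'|,|a_j''|\le B$, and let $f_j$ be $\mathcal F_{j-1}$-measurable. Suppose that
$$
D_1=f_1,\qquad D_{j+1}=a_j(V_j)-a_j(V_j+D_j)+f_{j+1},\qquad |D_j|\le4B .
$$
For $0<\tau\le1$ put $M(s)=\max\{1,\sup_jE(|a_j'(V)|+B\tau)^s\}$. Then
$$
\|D_l\|^2\le16B^2\tau^{-2}l^4\max_{i\le l}\ \inf_{0\le s\le2}\|f_i\|^sM(s)^{l-i}.
$$

*Proof.* Put $A_j^+=|a_j'(V_j)|+B\tau$. While $|D_j|\le\tau$, we have $|D_{j+1}|\le A_j^+|D_j|+|f_{j+1}|$. Iterate until $l$ or the first exit from $[-\tau,\tau]$, whichever comes first. This gives
$$
\frac{\tau}{4B}|D_l|\le\min\{\tau,|D_l|\}\le\sum_{i\le k\le l}\min\{1,|f_i|A_i^+\cdots A_{k-1}^+\}.
$$
There are at most $l^2$ terms, and the factors in each are independent. Apply $\min\{1,x\}^2\le x^s$ and $E|f_i|^s\le\|f_i\|^s$ to each term. ∎

The next lemma is a finite Gaussian version of the classical Hellinger-process bounds [Jacod and Shiryaev 2003, Chapter V].

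**Lemma 5.** Let each $D_l$ be a function of $V_1,\dots,V_{l-1}$. Let $P$ be the law of $(V_l+D_l)_{l\le k}$, let $P_0$ be the standard normal law on $\mathbb R^k$, and put $S=\sum_lD_l^2$. Then
$$
\tfrac15H^2(P,P_0)\le E\min\{1,S\}\le9H^2(P,P_0).
$$

*Proof.* The map from $(V_l)$ to $(V_l+D_l)$ is a triangular bijection. So $P$ has density $f(w)=\prod_l\varphi(w_l-d_l)$, where $d_l$ expresses $D_l$ as a function of $w_1,\dots,w_{l-1}$. Let $f_0$ be the density of $P_0$.

The function $\sqrt{ff_0}\exp(S/8)=\prod_l\varphi(w_l-d_l/2)$ is also a density. Hence $\int\sqrt{ff_0}\,S\le4H^2(P,P_0)$. The right inequality follows from $f\le2\sqrt{ff_0}+(\sqrt f-\sqrt{f_0})^2$.

For the left inequality, let $P^*$ use the drifts $d_l1\{d_1^2+\dots+d_l^2\le1\}$. It agrees with $P$ on $\{S\le1\}$, so $H^2(P,P^*)\le2P(S>1)$. Also
$$H^2(P^*,P_0)\le\mathrm{KL}(P^*\|P_0)\le\tfrac12E\min\{1,S\}.$$
Combine these by the triangle inequality. ∎

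For $0<\tau\le1$ define
$$
A_j=(|a'(V_j)|-B\tau)\,1\{|a'(V_j)|\ge2B\tau\},\qquad \Pi_k=A_1\cdots A_k,\qquad \Pi_0=1.
$$
The next lemma says that no choice of the later fitted functions prevents an error from being amplified.

**Lemma 6.** In any run, accurate or not, if $e_j$ has spread $(\eta,\pi)$ with $\eta\le1$, then for all $k\ge0$,
$$
\sum_{l=j}^{j+k+1}\|e_l\|^2\ge c\,\pi\tau^2E\min\{1,\eta\Pi_k\}^2 .
$$

*Proof.* For a vector $\mathbf h$, let $Q^{\mathbf h}$ be the law of
$$
X^{\mathbf h}=(V_1,\ V_2+a(V_1),\ V_3+a(V_2),\dots)+\mathbf h,
$$
and put $\Psi(\mathbf h)=H^2(Q^{\mathbf h},Q^{\mathbf 0})$. A *decoder* is a map that subtracts from each coordinate a measurable function of the earlier ones. Decoders are bijections, so they preserve $H$.

Let $\mathbf h$ be random and independent of $(V_l)$, with independent copy $\mathbf h'$. Apply a fixed decoder to $X^{\mathbf h}$ and write the output as $(V_l+D_l)$. Lemma 5, applied conditionally on the shift, and the triangle inequality through $P_0$ give
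$$
E\min\Big\{1,\sum_lD_l^2\Big\}\ge\tfrac1{20}EH^2(Q^{\mathbf h},Q^{\mathbf h'})=\tfrac1{20}E\Psi(\mathbf h-\mathbf h'). \tag{6}
$$

We now bound $\Psi$ at deterministic shifts. The true decoder, $w_1=x_1$ and $w_{l+1}=x_{l+1}-a(w_l)$, sends $Q^{\mathbf 0}$ to $P_0$. On $X^{\mathbf h}$ its errors are
$$
D_1=h_1,\qquad D_{l+1}=h_{l+1}+\Delta_{D_l}(V_l).
$$
Lemma 5 gives $9\Psi(\mathbf h)\ge E\min\{1,\sum D_l^2\}$.

First take $\mathbf h=(h,0,\dots,0)\in\mathbb R^{k+1}$. While $|D_l|\le\tau$, we have $|D_{l+1}|\ge A_l|D_l|$. Therefore
$$
9\Psi(h,0,\dots,0)\ge E\min\{\tau,|h|\Pi_k\}^2. \tag{7}
$$

Next take any $\mathbf h\in\mathbb R^{k+2}$ with $|h_1|\ge\eta$. If $|h_1|>1$, then $9\Psi(\mathbf h)\ge1$. Otherwise $D_2=h_2+\Delta_{h_1}(V_1)$ has spread $(c\eta,c)$, by Lemma 1 and (2) applied to $\Delta_{h_1}(V_1)$.

Output coordinates $2,\dots,k+2$ come from the true decoder with random shift $(D_2,h_3,\dots,h_{k+2})$. Two copies of this shift differ only in their first entry. So (6) and (7) give, in both cases,
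$$
\Psi(\mathbf h)\ge c\tau^2E\min\{1,\eta\Pi_k\}^2. \tag{8}
$$

Finally, by (1), the vector $(\widetilde X_l^{(j)})_{j\le l\le j+k+1}$ has the form $X^{\mathbf h}$, built from $V_j,V_{j+1},\dots$. Its shift is $\mathcal F_{j-1}$-measurable and has first entry $e_j$. The rest of the run is a fixed decoder, with errors $e_j,\dots,e_{j+k+1}$. Apply (6) and (8). ∎

For small $\tau$, put $\lambda(s)=\log E[A_1^s;A_1>0]$. This function is smooth and convex. Under the *$s$-tilted law*, the $A_j$ are independent, each with density $A_j^s1\{A_j>0\}\exp(-\lambda(s))$ relative to its original law. The tilted mean of $\log A_j$ is $\lambda'(s)$. This is Cramér's change of measure.

**Lemma 7.** Fix $y,u\ge0$. Let $\zeta\to0$ and $L=\log(1/\zeta)$. If $e_j$ has spread $(\zeta^{y+o(1)},\zeta^{o(1)})$, where $j$ may vary with $\zeta$, then
$$
\max_{j\le l\le j+uL+1}\|e_l\|^2\ge\zeta^{F_u(y)+o(1)}.
$$

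*Proof.* Fix $\delta>0$. By Dini's theorem, $\max\{0,\lambda\}$ increases to $\Lambda$ uniformly on $[0,2]$ as $\tau\downarrow0$. So for a small fixed $\tau$,
$$
\max_{0\le s\le2}\ \min_{0\le v\le u}\{sy-v\lambda(s)\}\le F_u(y)+\delta.
$$
The expression is concave in $s$ and linear in $v$, so it has a saddle point $(s,v)$. Optimality of $s$ in $[0,2]$ gives
$$
2(y-v\lambda'(s))_+=s(y-v\lambda'(s)).
$$

Take $k=\lfloor vL\rfloor$ and a spread size $\eta=\zeta^{y+o(1)}\le1$. Under the $s$-tilted law, $\log\Pi_k=(v\lambda'(s)+o(1))L$ with probability tending to one. Changing measure on this event yields
$$
E\min\{1,\eta\Pi_k\}^2\ge\zeta^{\,v(s\lambda'(s)-\lambda(s))+2(y-v\lambda'(s))_++o(1)}=\zeta^{\,sy-v\lambda(s)+o(1)}.
$$
Apply Lemma 6, whose sum has $O(L)$ terms, and let $\delta\downarrow0$. ∎

**Lemma 8.** Let $\theta>1$. Suppose that (5) holds at all indices $j\ge j_0$, with $\xi$ below a sufficiently small constant. If $\epsilon_{j_0}>C\xi$, then $\|e_l\|^2\ge c$ for every $l\ge j_0+C\log(2+1/\epsilon_{j_0})$.

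*Proof.* Fix $s\in(0,1)$ and $\tau$ with $\rho=EA_1^s>1$. Since $\lambda(0)\le0<\lambda(s)$, convexity gives $\lambda'(s)>0$. For $0<\eta\le1$, the time $\sigma=\min\{k:\eta\Pi_k\ge1\}$ is therefore finite under the $s$-tilted law. As $\eta\Pi_\sigma\le B$,
$$
1=\sum_{k\ge0}\rho^{-k}E[\Pi_k^s;\sigma=k]\le(B/\eta)^s\sum_{k\ge0}\rho^{-k}E\min\{1,\eta\Pi_k\}^2. \tag{9}
$$

For $j\ge j_0$, define the discounted future error
$$
U_j=\sum_{k\ge0}\rho^{-k}\epsilon_{j+k}.
$$
If $\epsilon_j\ge C\xi$, Lemma 3 gives spread $(c\epsilon_j,c)$ at index $j$ or $j+1$. Multiply the inequality of Lemma 6 by $\rho^{-k}$ and sum over $k$. By (5) and (9), this gives $\epsilon_j^s\le C(U_j+\xi^2)$. Hence, in all cases,
$$
\epsilon_j\le CU_j^{1/s}+C\xi .
$$
Since $U_{j+1}=\rho(U_j-\epsilon_j)$ and $1/s>1$, there are constants $c_2,C_2$ such that
$$
C_2\xi\le U_j\le c_2\quad\Longrightarrow\quad U_{j+1}\ge\sqrt\rho\,U_j .
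$$

Lemma 2(b) and (5) give $\epsilon_{j+1}\ge c\epsilon_j-\xi^2$, and so $U_{j+1}\ge cU_j-C\xi^2$. For small $\xi$, it follows that $U_j>c_2$ implies $U_{j+1}\ge c_3$, where $c_3$ is a constant with $C_2\xi\le c_3\le c_2$. Starting from $U_{j_0}\ge\epsilon_{j_0}$, the sequence thus reaches $c_3$ within $C\log(2+1/\epsilon_{j_0})$ steps. It never falls below $c_3$ afterwards.

It remains to pass from $U_l$ to $\epsilon_l$. Since $\epsilon_j\le4B^2$, the terms of $U_l$ beyond a fixed $k_0$ total at most $c_3/2$. For the other terms, Lemma 2(b) and (5) give $\sqrt{\epsilon_{l+k}}\le B^k(\sqrt{\epsilon_l}+k\xi)$. So $U_l\ge c_3$ forces $\epsilon_l\ge c$ when $\xi$ is small. Now use (5). ∎

### A.2 Proofs of the results

Throughout, $L=\log(1/\zeta)$. The function $F_u(y)$ is nonnegative, nondecreasing and $2$-Lipschitz in $y\in\mathbb R$. It is nonincreasing and Lipschitz in $u$. Hence each $G_p$ is continuous and nonincreasing, and $0\le G\le2$.

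**Proof of Proposition 2.** Taking $s=1$ gives
$$
F_u(y)\ge y-u\Lambda(1). \tag{10}
$$
If $\theta\le1$, then $\Lambda(1)=0$, so every composition defining $G_p(t)$ is at least $F_{u_1}(1)\ge F_t(1)$. Thus $G=G_1$. The limit $F_t(1)\downarrow\kappa$ follows from the definition of $\kappa$.

Let $\theta>1$. Iterating (10) gives $G_p(t)\ge1-t\log\theta$. The function $\Lambda$ is differentiable at $1$. Since $|a'|$ is not constant,
$$
\Lambda'(1)-\Lambda(1)=E\Big[\frac{|a'(V)|}\theta\log\frac{|a'(V)|}\theta\Big]>0 ,
$$
so $0<q<1$.

Equality holds in (10) exactly when $y=u\Lambda'(1)$, and then $F_u(y)=qy$. Therefore $G_p(t)=1-t\log\theta$ exactly when
$$t=\frac{1+q+\dots+q^{p-1}}{\Lambda'(1)}=t_p.$$
This gives the claims at $t_p$. Finally $t_p\uparrow1/\log\theta$ and $q^p\to0$, so monotonicity gives $G=0$ from $1/\log\theta$ onward. ∎

**Proof of Theorem 1.** By Lemmas 2(a) and 3,
$$
\bar e_{j+1}=\Delta_{\bar e_j}(V_j)+f_{j+1},\qquad \|f_{j+1}\|\le C\epsilon_j+\xi .
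$$
Lemma 4 with $\tau=1/n$ gives, for $2\le l\le n+1$,
$$
\epsilon_l\le Cn^6\max_{i<l}\ \inf_{0\le s\le2}(\epsilon_i+\xi)^sM_n(s)^{l-i}, \tag{11}
$$
where $M_n(s)=\max\{1,E(|a'(V)|+B/n)^s\}$.

*Part 1.* By continuity, $\theta<1$ implies $\kappa>1$. Minkowski's inequality gives $M_n(\kappa)^n\le\exp(2B)$. So (11) becomes
$$
\epsilon_l\le C_*n^6\max_{i<l}(\epsilon_i+\xi)^\kappa .
$$
If $C_*n^6(2\xi)^\kappa\le\xi$, induction from $\epsilon_1=0$ gives $\epsilon_l\le C_*n^6(2\xi)^\kappa$ for all $l\le n+1$. Otherwise $\xi^\kappa\ge cn^{-6\kappa/(\kappa-1)}$, and the bound $\epsilon_l\le4B^2$ suffices. In both cases, $R_n\le2\epsilon_{n+1}+2\xi^2\le Cn^C\zeta^\kappa$.

*Part 2, upper bound.* Here $\xi=\zeta^{1-o(1)}$ and $G\le2$, so by (5) it is enough to bound the $\epsilon_l$. The case $G(t)=0$ is immediate.

Write $\epsilon_l=\zeta^{y_l}$, allowing $y_l=\infty$. By Dini's theorem, $\log M_n\to\Lambda$ uniformly. Hence (11) supplies a number $\omega=o(1)$ such that every $l\in\{2,\dots,n+1\}$ has a predecessor $i<l$ with
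$$
y_l\ge F_{(l-i)/L}(\min\{1,y_i\})-\omega. \tag{12}
$$
Replacing $i$ by the earliest minimizer of $y_1,\dots,y_i$ preserves (12). So we may assume that $y_i$ is smaller than all earlier values.

Fix $0<\delta<G(t)$. Suppose, along a subsequence, that there is a first $l\le n+1$ with $y_l\le G(t)-\delta$. Follow predecessors from $l$ until one has $y_i\ge1$. This must happen, because $y_1=\infty$.

Each step before the last, from $k$ back to $i$, has $G(t)-\delta<y_i<1$ and $y_k<y_i$. Taking $s=2$ in (12) gives
$$
\frac{k-i}{L}\Lambda(2)\ge y_i-\omega\ge G(t)-\delta-\omega .
$$
Since $n/L$ is bounded, so is the number $p$ of steps. Composing (12) along them yields
$$
y_l\ge G_p(n/L)-2^p\omega\ge G(t)-o(1),
$$
a contradiction.

*Part 2, lower bound.* Fix $u_1,\dots,u_p\ge0$ with sum less than $t$. Put $z_0=1$ and $z_i=F_{u_i}(z_{i-1})$. We show by induction that some $j_i\le(u_1+\dots+u_i)L+2i$ satisfies
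$$
\|e_{j_i}\|^2\ge\zeta^{z_i+o(1)}.
$$

If $z_{i-1}\ge1$, which includes the case $i=1$, apply Lemma 7 to $e_1$ and use $F_{u_i}(1)\le z_i$.

If $z_{i-1}<1$, the induction hypothesis and (5) give $\epsilon_{j_{i-1}}\ge\zeta^{z_{i-1}+o(1)}\gg\xi$. By Lemma 3, the error at index $j_{i-1}$ or $j_{i-1}+1$ has spread $(\zeta^{z_{i-1}+o(1)},c)$. Apply Lemma 7 there.

Eventually $j_p\le n+1$. Taking the infimum over $p$ and the $u_i$, and using continuity, gives the claim.

*Part 3.* Let $C$ be the constant in the waiting time of Lemma 8. By Proposition 2, we can fix $p$ with $t_p+Cq^p<t$. Apply part 2 to the first $\lfloor t_pL\rfloor$ treatments. It gives $j_0\le t_pL+1$ with $\epsilon_{j_0}\ge\zeta^{q^p+o(1)}\gg\xi$. Lemma 8 then gives $R_n=\|e_{n+1}\|^2\ge c$ for small $\zeta$. ∎

**Proof of Corollary 1.** Here $e_j=\bar e_j$ for $j\ge2$, so (5) holds with $\xi=0$ from index $2$ onward. Since $e_1$ is nonconstant, (3) and Lemma 1 give $\epsilon_2>0$. Apply Lemma 8. ∎

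**Proof of Corollary 2.** Take $\zeta=N^{-\gamma+o(1)}$, so that $t=u/\gamma$. Part 1 follows from the upper bounds of Theorem 1 and from Proposition 2. For part 2, we show that the spread assumption is unavoidable.

Partition $[0,1]^d$ into $k^d$ equal cubes, with $k=\lceil N^{1/(2\beta+d)}\rceil$. Inside each cube $Q$, place a rescaled copy $\psi_Q$ of a fixed smooth bump with values in $[0,1]$, equal to one on the central cube of half the side length. Let
$$
m_1=\eta\sum_Q\omega_Q\psi_Q,\qquad \eta=ck^{-\beta},
$$
with independent fair bits $\omega_Q$, and let the other $m_j$ vanish. For small $c$, we have $m_1\in\mathcal H$.

Flipping one bit changes the law of the $(\mathbf Z,X_1)$ sample by Kullback–Leibler divergence at most $N\eta^2k^{-d}/2\le\frac12$. By Pinsker's inequality, any test of that bit errs with probability at least $\frac14$, even when the other bits are given.

Take fresh independent $\mathbf Z,\mathbf Z'$. With probability at least $2^{-d-1}$, the point $\mathbf Z$ lies in the central part of a cube $Q$ and $\mathbf Z'\notin Q$. Given these points and the other bits, $e_1-e_1'$ equals $\eta\omega_Q$ minus a statistic of the sample. By the testing bound, its absolute value is at least $\eta/2$ with probability at least $\frac14$.

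It follows that, for some fixed choice of bits, $e_1$ has spread $(\eta/2,2^{-d-4})$ with probability at least $2^{-d-4}$ over the training sample. Here $\eta=\zeta^{1+o(1)}$. Intersect this event with the event of accuracy. Theorem 1(3) holds for every sequence of runs in the intersection, which gives $\liminf\sup ER_n>0$. ∎

**Proof of Proposition 3.**

*Part 1.* Split the sample into $n+1$ nearly equal parts. Use one for the regressions on $\mathbf Z$, and one for the regressions on each $W_i$. Fit as in (F1) over piecewise polynomials, and then clip every fit to $[-B,B]$. Clipping ensures that $|e_i|,|r_{ji}|\le Cn$.

Given the earlier parts, the regression function of $\widetilde X_j^{(i)}$ on $W_i$ is
$$
g_{ji}(w)=\frac{E[(r_{ji}+1\{i=j-1\}\,a(w-e_i))K(w,e_i)]}{EK(w,e_i)},
$$
with $K$ as in Lemma 2. For each fixed $k\ge0$, its $k$-th derivative is $O(n^{k+1})$. The conditional variance of the response is $O(n^2)$. Also $|W_i|\le Cn+\log N$ except with probability $O(1/N)$.

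Choose a sufficiently large fixed degree and the usual mesh sizes. Since $\gamma<\frac12$ and $n=N^{o(1)}$, (F1) gives expected squared error at most $N^{-2\gamma+o(1)}$ for every unclipped fit. By Markov's inequality and a union bound, all these errors are at most some $\zeta_0=N^{-\gamma+o(1)}$ with probability tending to one. Each clipped fit is then within $\zeta_0$ of the clipped target $g_{ji}^{\,\mathrm{cl}}$.

For $i<j-1$, we have $g_{ji}(W_i)=E[r_{ji}\mid W_i]$ and $|g_{ji}-g_{ji}^{\,\mathrm{cl}}|\le|g_{ji}|$. Pythagoras' theorem gives $\|r_{ji}-g_{ji}^{\,\mathrm{cl}}(W_i)\|\le\|r_{ji}\|$. Hence $\|r_{ji}\|\le i\zeta_0$ for all $i<j$.

Finally, $|g_{ji}-g_{ji}^{\,\mathrm{cl}}|(W_i)\le|E[r_{ji}\mid W_i]|$ for all $i<j$, because $|a|\le B$. So the run is $(n+1)\zeta_0$-accurate.

*Part 2.* Take $\eta$-nets in $L^2$ of $\mathcal H$ and of the allowed links, with centers in these classes. Their log-cardinalities are at most $C\eta^{-\nu}$, where $\nu=\max\{1,d/\beta\}$. For the links, this follows from (F3) on the unit intervals covering $|v|\le C\sqrt{\log(2/\eta)}$.

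Let $\mathcal S$ be the set of causal effects of all chains built from these nets. Then $\log|\mathcal S|\le Cn\eta^{-\nu}$.

Choose $m_j^*$ and $a_j^*$ in the nets within $\eta$ of the truth. The residuals computed from them are $V_j+D_j$. The $D_j$ satisfy the recursion of Lemma 4 with links $a_j^*$ and with
$$
f_1=(m_1-m_1^*)(\mathbf Z),\qquad f_{j+1}=(m_{j+1}-m_{j+1}^*)(\mathbf Z)+(a_j-a_j^*)(V_j).
$$
With $\tau=n^{-1/s}$, subadditivity of $x^s$ gives $M(s)\le1+B/n$. So the corresponding $\mu^*\in\mathcal S$ satisfies
$$
\|\mu^*-\mu_n\|^2=\|D_{n+1}\|^2\le Cn^C\eta^s .
$$
By (F2), least squares over $\mathcal S$ has risk at most $Cn^C(\eta^s+\eta^{-\nu}/N)$. Take $\eta=N^{-1/(s+\nu)}$. ∎
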